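\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}
\newcommand{\cE}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[A fourth-root barrier for string averaging]{A fourth-root barrier for the generalized relaxation of fixed string averaging operators of linear cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{convex feasibility problem; relaxed cutter operator; string averaging; generalized relaxation; linear regularity; lower bound}
\subjclass[2020]{90C25; 47J25; 90C60}

\begin{document}
\begin{abstract}
We study how fast the generalized relaxation method of Nikazad and Mirzapour can be made by choosing its strings, its weights and the relaxation parameters of its $m$ cutters. The choice is fixed in advance, and an iteration may use $Km$ operator evaluations, where $K\ge2$ is a constant. The cutters are linearly regular with modulus $1/2$, and their fixed point sets are $\kappa$-linearly regular. We give a choice that halves the error in $O(m^{1/4}\kappa^2)$ iterations, compared with $O(m\kappa^2)$ in earlier estimates. Our main result is that the exponent $1/4$ is optimal: for every choice, every constant outer relaxation parameter and all large $\kappa$, some problem needs $m^{1/4-o(1)}\kappa^2$ iterations. If no cutter is under-relaxed, the optimal exponent is $1/3$.
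\end{abstract}
\maketitle

\section{Introduction}
This paper concerns the speed of a fixed point iteration that seeks a common point of $m$ closed convex sets. Nikazad and Mirzapour \cite{NM} represent the $i$th set by a cutter relaxed with a parameter $\alpha_i\in(0,2)$. They compose these operators along strings and average the endpoints, as in \cite{CEH}. They then apply a generalized relaxation whose step size function $\sigma_{max}$ extends that of Cegielski and Censor \cite{CC}. They prove weak convergence under demi-closedness assumptions and argue that suitable $\alpha_i$ reduce the error faster than $\alpha_i=1$. They also note that their estimate does not tell how to choose the $\alpha_i$, see \cite[Remark 3.9]{NM}.

Rates are known when the cutters are linearly regular and the sets are $\kappa$-linearly regular. The best estimates that we know in this setting, those of Bargetz, Kolobov, Reich and Zalas \cite{BKRZ}, require at least of order $m\kappa^2$ iterations to halve the error, whatever the strings and weights.

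How much can the best choice of all parameters gain? To compare like with like, we allow $Km$ operator evaluations per iteration, with $K\ge 2$ fixed. An initial segment shared by several strings is computed only once. We show that $2m$ evaluations and $\alpha_i=m^{-1/4}$ give $O(m^{1/4}\kappa^2)$ iterations (Theorem \ref{upper}). We then show that every choice made in advance needs
\[
m^{1/4}e^{-c_K\sqrt{\log m}}\,\kappa^2
\]
iterations on some family of polyhedral cones, when $m$ and then $\kappa$ are large and the outer relaxation parameter is constant (Theorem \ref{lower}). On the same family, no step size function guarantees a better reduction in a single iteration.

Are relaxed cutters really better than cutters? They are. If all $\alpha_i\ge1$, both results hold with $m^{1/3}$ in place of $m^{1/4}$. In this model, the relaxation proposed in \cite{NM} is therefore worth a factor $m^{1/12+o(1)}$.

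Section \ref{pre} fixes the notation. Section \ref{main} proves the two bounds and treats the projected version. Section \ref{apl} applies the upper bound to block iterative and subgradient projection methods.

\section{Preliminaries and Notations}\label{pre}
Let $H$ be a real Hilbert space and $I=\{1,\dots,m\}$. An operator $V$ on $H$ with a fixed point is a \emph{cutter} if $\ip{x-Vx}{z-Vx}\le0$ for all $x\in H$ and $z\in Fix\,V$. For cutters $V_i$ and numbers $\alpha_i\in(0,2)$ put
\[
T_i=Id+\alpha_i(V_i-Id),\qquad C_i=Fix\,V_i,\qquad C=\bigcap_{i\in I}C_i .
\]
We use two standard facts, see \cite[Chapter 2]{C}. First,
\begin{equation}\label{sqne}
\|T_ix-z\|^2\le\|x-z\|^2-\Bigl(\frac2{\alpha_i}-1\Bigr)\|T_ix-x\|^2\qquad(z\in C_i),
\end{equation}
with equality if $z=0$ and $V_i$ is the metric projection onto a closed convex cone. Second, if $V_i$ is a metric projection, then
\begin{equation}\label{fne}
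\|T_ix-T_ix'\|^2\le\|x-x'\|^2-\Bigl(\frac2{\alpha_i}-1\Bigr)\|(T_ix-x)-(T_ix'-x')\|^2.
\end{equation}

\begin{definition}\label{regular}
The problem $(V_i)_{i\in I}$ is \emph{$(\delta,\kappa)$-regular}, where $0<\delta\le1\le\kappa$, if $C\ne\emptyset$ and, for all $x\in H$ and $i\in I$,
\[
\|V_ix-x\|\ge\delta\,d(x,C_i),\qquad d(x,C)\le\kappa\max_{j\in I}d(x,C_j).
\]
\end{definition}

\begin{definition}
A \emph{scheme} consists of parameters $\alpha_i\in(0,2)$, strings $I^1,\dots,I^E$ (ordered subsets of $I$ that cover $I$), and weights $\omega_t>0$ with sum $1$. We write $U_t$ for the composition of the $T_i$ along $I^t$, and $T=\sum_t\omega_tU_t$. The \emph{nodes} of the scheme are the distinct nonempty initial segments of its strings. The \emph{label} of a node is its last index. The \emph{cost} of the scheme is its number of nodes.
\end{definition}

The cost counts the operator evaluations in $Tx$, and it is at most the total length of the strings. Let $y^{t,i}$ be the displacement made by $T_i$ in the computation of $U_tx$. We define the \emph{energies}
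\[
\cE_t(x)=\sum_{i\in I^t}\Bigl(\frac2{\alpha_i}-1\Bigr)\|y^{t,i}\|^2+\|U_tx-x\|^2,\qquad \cE(x)=\sum_t\omega_t\cE_t(x).
\]
They make sense even if $C=\emptyset$. Summing \eqref{sqne} along the strings and using the convexity of $\|\cdot\|^2$ gives
\begin{equation}\label{basic}
2\ip{z-x}{Tx-x}\ge\cE(x)\ge\|Tx-x\|^2\qquad(z\in C).
\end{equation}
The first inequality is an equality for projections onto cones and $z=0$.

The step size function of \cite[(4.3)]{NM} is $\sigma_{max}(x)=\cE(x)/(2\|Tx-x\|^2)$, with value $1$ if $Tx=x$. The method of \cite{NM} is the following.

\begin{algorithm}\label{alg}
Choose $x^0\in H$. For $k\ge0$ and $\lambda_k\in(0,2)$ put
\[
x^{k+1}=x^k+\lambda_k\sigma_{max}(x^k)(Tx^k-x^k).
\]
\end{algorithm}

By \eqref{basic} we have $\sigma_{max}\ge1/2$ and
\begin{equation}\label{fejer}
\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\tfrac14\lambda_k(2-\lambda_k)\cE(x^k)\qquad(z\in C).
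\end{equation}

\section{Main result}\label{main}
We begin with the earlier rates. For unrelaxed cutters, \cite[Theorem 3.1]{BKRZ} guarantees a relative decrease of $d(x,C)^2$ of order $\delta^2\omega/(\bar m\kappa^2)$, where $\omega$ is the smallest weight and $\bar m$ is the largest string length. Since the strings cover $I$, we have $\bar m/\omega\ge m$. The estimates for cyclic and simultaneous projections collected in \cite[Table 1]{BRZ} are of the same order or weaker. For linear equations there are spectral bounds, see \cite{OZ} for the benefit of under-relaxation and \cite{YD} for tight estimates.

We treat two cases together:
\begin{equation}\label{cases}
N=m^{1/4}\ \text{ and the $\alpha_i$ are free},\qquad\text{or}\qquad N=m^{1/3}\ \text{ and all }\alpha_i\ge1.
\end{equation}
In both cases we put $\ell=\lceil m/N\rceil$.

\subsection{Error reduction}
\begin{definition}
Let $n=\lceil\sqrt m\rceil$, put $V_i=Id$ for $m<i\le n^2$, and write $1,\dots,n^2$ row by row in an $n\times n$ array. Read the array once by rows and once by columns. The \emph{grid scheme} gives weight $1/(4n^2)$ to every nonempty initial segment of each reading, and a further weight $1/4$ to each complete reading. All its parameters are $\alpha_i=\alpha=N^3/m$.
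\end{definition}

Thus $\alpha=m^{-1/4}$ in the first case of \eqref{cases} and $\alpha=1$ in the second. Deleting the indices $i>m$ changes neither $T$ nor $\cE$, and leaves a scheme of cost at most $2m$.

\begin{theorem}\label{upper}
For every $(\delta,\kappa)$-regular problem, Algorithm \ref{alg} with the grid scheme satisfies
\[
d(x^{k+1},C)^2\le\Bigl(1-\frac{\lambda_k(2-\lambda_k)\delta^2}{600\,N\kappa^2}\Bigr)d(x^k,C)^2 .
\]
\end{theorem}

\begin{proof}
Translate so that $x^k=0$, and put $\cE=\cE(0)$ and $d_i=d(0,C_i)$. Let $u_i$ and $y_i$ be the output and the displacement of $T_i$ in the reading by rows, with $u_0=0$. Let $u_i'$ and $y_i'$ be those in the reading by columns. The choice of weights gives
\begin{equation}\label{u1}
\sum_i\|y_i\|^2\le4\alpha\cE,\qquad\sum_i\|u_i\|^2\le4n^2\cE .
\end{equation}
Since $d(u_i,C_i)\le d(u_{i-1},C_i)\le\|y_i\|/(\alpha\delta)$, we also have
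\begin{equation}\label{u2}
d_i^2\le2\|u_i\|^2+2\|y_i\|^2/(\alpha\delta)^2.
\end{equation}
Both estimates hold for $u_i',y_i'$ as well.

In one column, the largest $\|u_i'\|^2$ exceeds the mean value by at most $2(\sum\|u_i'\|^2)^{1/2}(\sum\|y_i'\|^2)^{1/2}$, with sums over that column. By \eqref{u1}, the $n$ column maxima therefore add up to at most $4n\cE+8n\sqrt\alpha\,\cE\le12n\cE$. A set $W$ of at most $\ell$ consecutive integers meets at most $3\ell/n$ rows, because $\ell\ge n$. Using \eqref{u2} for the columns and $\alpha\ell\ge1$, we get
\begin{equation}\label{u3}
\sum_{i\in W}d_i^2\le72\ell\cE+\frac{8\cE}{\alpha\delta^2}\le\frac{80\ell\cE}{\delta^2}.
\end{equation}

Taking $z=P_{C_i}0$ in \eqref{sqne} gives $\|u_i\|^2-\|u_{i-1}\|^2\le2d_i\|y_i\|$. Given $j$, by \eqref{u1} there is $l\ge0$ with $j-\ell<l\le j$ and $\|u_l\|^2\le4n^2\cE/\ell\le16N\cE$. We sum over $l<i\le j$ and use \eqref{u1}, \eqref{u3} and $\alpha\ell\le2N^2$ to obtain
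\[
\|u_j\|^2\le16N\cE+2\sqrt{320\alpha\ell}\,\cE/\delta\le67N\cE/\delta .
\]
Since $1/\alpha\le N$, \eqref{u2} yields
\begin{equation}\label{u4}
\max_jd_j^2\le142N\cE/\delta^2 .
\end{equation}
Now apply Definition \ref{regular} and \eqref{fejer} with $z=P_Cx^k$.
\end{proof}

\subsection{An inconsistent problem of small energy}
From now on $K$ is fixed and $m$ is large in terms of $K$. We write $X\lesssim Y$ if $X\le e^{c\sqrt{\log m}}\,Y$, where $c$ depends only on $K$.

Many nearby projections can move a point far with little energy. This device is known from the study of products of projections, see \cite{KP}. Our difficulty is that the sets which move one string also occur in other strings, in unrelated orders. We tilt these sets so that the other strings have to move only a little, in new directions. We produce those smaller motions in the same way, and after $O(\sqrt{\log m})$ generations they are negligible.

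The next lemma carries this out. Its first step is in the spirit of the delta-system method \cite{F}.

\begin{lemma}\label{build}
Let $1\le r\le2K$ and let $J\subseteq I$ satisfy $m\lesssim|J|$. For each $s=1,\dots,r$, let $J$ be partitioned into linearly ordered \emph{cells} of at most $2\ell$ labels. Suppose that there are $M\lesssim N$ cells in all. Then there are a set $J_0\subseteq J$, a box $\Pi=\prod_\chi[0,\rho_\chi]$ in a Euclidean space, and points $p_i^s\in\Pi$ for $i\in J_0$ and $s\le r$, with the following properties. Restrict the cells to $J_0$, and let $g_i^s$ be the increment of $p_i^s$ along its cell in the $s$th partition, starting from $0$.
\begin{itemize}
\item[(a)] Along a cell $Z$, each coordinate is first nondecreasing and then nonincreasing, and ends at $0$. If $\rho(Z)$ is the sum of $\rho_\chi^2$ over the coordinates not identically zero on $Z$, then $\sum_Z\rho(Z)\lesssim1$.
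\item[(b)] $\sum_{i,s}\|g_i^s\|^2\lesssim N^2/m$.
\item[(c)] $\ip{g_i^s}{p_i^{s'}-p_i^s}\ge-m^{-2}$ for all $i,s,s'$.
\item[(d)] For some $j\in J_0$, the convex hull of $p_j^1,\dots,p_j^r$ has distance at least $r^{-1/2}$ from $0$.
\end{itemize}
\end{lemma}

\begin{proof}
Cells of different partitions are always regarded as different. Put
\begin{gather*}
\Lambda=e^{\sqrt{\log m}},\qquad\bar h=\lceil2\sqrt{\log m}\rceil,\qquad Q=128r^3,\\
\gamma=1/(8Q^r),\qquad R=24r^5\Lambda\gamma^{-\bar h-2}.
\end{gather*}
Note that $R\lesssim1$.

\emph{Step 1: classes and blocks.} We maintain a set $J'\subseteq J$ and a division of $\{1,\dots,r\}$ into \emph{classes}, such that partitions in the same class coincide on $J'$. Their common parts are the \emph{blocks} of the class. Initially $J'=J$ and the classes are singletons. Call an intersection of two blocks of different classes \emph{crowded} if it has more than $|J'|/(MR)$ labels.

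If crowded intersections cover at most half of $J'$, delete them, call the rest $J_0$, and stop. Otherwise the crowded intersections of some two classes cover at least $|J'|/r^2$ labels. Take a maximal family of them in which no two share a block. It has at least $|J'|/(4r^2\ell)$ members. Replace $J'$ by their union, which has at least $|J'|^2/(4r^2\ell MR)$ labels, and merge the two classes.

There are fewer than $r$ mergers and $\ell MR\lesssim m$, so $m\lesssim|J_0|$. From now on blocks are subsets of $J_0$. Each block carries one ordered cell for each member of its class. Put $n=\lfloor\gamma^{\bar h+2}|J_0|/M\rfloor$. Then $m/N\lesssim n$, and blocks $B,B'$ of different classes satisfy
\begin{equation}\label{small}
|B\cap B'|\le\frac{2|J_0|}{MR}\le\frac n{6r^5\Lambda}.
\end{equation}

\emph{Step 2: stages.} We use the following \emph{staircase rule} for at most $r$ ordered lists, each of length at least $rn$. In round $\tau=1,\dots,n$, every list picks its first label not picked by any list in an earlier round. This label is the $\tau$th \emph{step} of the list. The steps of a list appear in order, and:
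\begin{itemize}
\item[(S)] a label not picked before round $\tau$ comes no earlier than the $\tau$th step in every list containing it.
\end{itemize}

At stage $h=0,\dots,\bar h$ we have a set $J_h$ with $|J_h|\ge\gamma^h|J_0|$, and we construct $J_{h+1}\subseteq J_h$. Note that $n\le\gamma^2|J_h|/M$. During the stage, restrict the cells to $J_h$. Call a cell large if it has at least $|J_h|/(4M)$ labels. A large cell has at least $Qn$ labels.

Cut every cell into $Q$ consecutive intervals whose sizes differ by at most one. The last $Q/(8r)$ intervals form its tail. The tail of a large cell $Z$ has between $|Z|/(16r)$ and $|Z|/(4r)$ labels. Hence at least half of the labels of $J_h$ lie only in large cells and in no tail. Call these labels eligible.

Let every cell select one of its intervals, uniformly and independently. A label of $J_h$ is \emph{inner} if it lies in the selected intervals of all its $r$ cells, and \emph{outer} if it lies in none of them. An eligible label $j$ is inner with probability $Q^{-r}$. Condition on this event, which fixes the selections of the cells of $j$ only, and let $Z$ be one of those cells.

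For each $s$, the expected number of labels of $Z$ in selected intervals of the $s$th partition is at most $2|Z|/Q$. This is clear if $s$ is in the class of $Z$. Otherwise \eqref{small} bounds it by $n+|Z|/Q$. By Markov's inequality, with conditional probability at least $1-64r^3/Q=1/2$, every cell $Z$ of $j$ has at most $|Z|/(32r)$ labels that are not outer. Its tail then has at least $|Z|/(32r)\ge2rn$ outer labels.

We can therefore fix a selection and a set $J^*$ of at least $2\gamma|J_h|$ inner labels such that every cell meeting $J^*$ has at least $2rn$ outer labels after its selected interval.

A block $B$ is \emph{live} at stage $h$ if $|B\cap J^*|\ge rn$. For each live block, apply the staircase rule to $B\cap J^*$ in the orders of its cells. This gives the \emph{rising steps} of those cells. Obtain $J_{h+1}$ from $J^*$ by deleting all rising steps and all labels in blocks that are not live. At most $Mrn\le\gamma|J_h|$ labels are deleted, so $|J_{h+1}|\ge\gamma|J_h|$.

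\emph{Step 3: profiles.} Let $B$ be live at stage $h$. Let $c_1,\dots,c_n\ge0$, and let $X\subseteq B$ have at most $n$ labels. In each cell of $B$, list the outer labels of stage $h$ that follow the selected interval and are not in $X$. The staircase rule for these lists gives the \emph{falling steps}. The \emph{profile} with these data assigns to $i\in B$, in a cell $Z$ of $B$, the value
\[
(c_1+\dots+c_u)(1-v/n),
\]
where $u$ and $v$ count the rising and falling steps of $Z$ up to and including $i$. It has three properties.
\begin{itemize}
\item[(P1)] If $i$ is a rising step of $Z$, its value in every other cell of $B$ is at least its value in $Z$. If $i$ is a falling step, it is at most its value in $Z$.
\item[(P2)] On $B\cap J_{h+1}$ the value is $c_1+\dots+c_n$ in all cells of $B$.
\item[(P3)] If $h\ge1$, the profile vanishes at the outer labels of stage $h-1$.
\end{itemize}
Inner labels precede all falling steps, so (S) gives (P2) and the first part of (P1). A falling step is outer. In another cell of $B$ it either precedes the selected interval and has value $0$, or belongs to the list of that cell, where (S) applies. For (P3), note that all steps lie in $J_h$, and so in the interval selected at stage $h-1$.

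\emph{Step 4: coordinates.} Each coordinate $\chi$ will consist of a \emph{hill} and some \emph{tilts}. The hill is a profile on one block, at some stage $h$, with $c_\tau=\rho_\chi/n$ and $X=\emptyset$. The tilts are profiles of stage $h+1$ on distinct blocks of one other class. The coordinate $\chi$ of $p_i^s$ is the value that these profiles give to $i$ in its cell of the $s$th partition. It is $0$ if that cell carries none of them. Let $\mu_h(B)$ be the sum of $\rho_\chi^2$ over the hills of stage $h$ on $B$.

Fix $j\in J_{\bar h+1}$. For each block containing $j$, create a coordinate with $\rho_\chi=1$, a hill of stage $\bar h$ on that block, and no tilts. By (P2) these at most $r$ coordinates have sum $1$ at every $p_j^s$. This proves (d).

Now let $h$ descend from $\bar h$ to $1$. Let $\mu_h(B)>0$, let $B'$ be a block of another class, and let $n'$ be the number of rounds in which some rising step of $B$ at stage $h$ lies in $B'$. If $n'>0$, put
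\[
\zeta=\sqrt{\mu_h(B)/(nn')}
\]
and place on $B$ the tilt with $c_\tau=\zeta$ in these rounds, $c_\tau=0$ in the others, and $X=B\cap B'$. Let $\rho$ be the integer power of $2$ with
\begin{equation}\label{rho}
r^2n'\zeta\le\rho<2r^2n'\zeta,\qquad\text{so that}\qquad\rho^2\le4r^4\mu_h(B)\,n'/n .
\end{equation}
Assign the tilt to the coordinate $\chi=(h-1,B',\text{class of }B,\rho)$. This coordinate has $\rho_\chi=\rho$, and its hill is on $B'$ at stage $h-1$. The block $B'$ is live at that stage because it meets $J_h$. Tilts with the same quadruple share one coordinate. All values of $\chi$ lie in $[0,\rho_\chi]$.

One round involves at most $r(r-1)$ blocks $B'$. By \eqref{rho}, the sum of $\rho_\chi^2$ over the tilts of stage $h$ on $B$ is thus at most $4r^6\mu_h(B)$. Hence $\sum_B\mu_{h-1}(B)\le4r^6\sum_B\mu_h(B)$, and
\begin{equation}\label{total}
\sum_{h,B}\mu_h(B)\le r(\bar h+1)(4r^6)^{\bar h}\lesssim1 .
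\end{equation}
The sharing of coordinates makes the maximum decrease, although the sum may grow. Indeed, a sum of distinct powers of $4$ is at most $4/3$ times its largest term. So \eqref{rho}, $n'\le|B\cap B'|$ and \eqref{small} give $\max_B\mu_{h-1}(B)\le\Lambda^{-1}\max_B\mu_h(B)$. Therefore
\begin{equation}\label{seed}
\max_B\mu_0(B)\le\Lambda^{-\bar h}\le m^{-2}.
\end{equation}

\emph{Step 5: verification.} A coordinate has at most one profile on each block, and a block has at most $r$ cells. So (a) follows from \eqref{total} and the bound for tilts preceding it.

Along one cell, the squared increments of a hill add up to $2\rho_\chi^2/n$. Those of a tilt add up to at most $2n'\zeta^2=2\mu_h(B)/n$. A block has at most $M$ tilts at each stage. The sum in (b) is therefore at most $2r(M+1)n^{-1}\sum_{h,B}\mu_h(B)\lesssim N^2/m$.

For (c) we may assume that $g_i^s\ne0$. Let $B$ and $B'$ be the blocks of $i$ for $s$ and $s'$. Then $i$ is a step on $B$ at the unique stage $h$ with $i\in J_h\setminus J_{h+1}$. It is a rising step if it is inner and a falling step if it is outer. If $s$ and $s'$ are in the same class, (c) follows from (P1). Suppose that they are not.

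If $i$ is a falling step, then $g_i^s\le0$ coordinatewise. Each coordinate that falls at $i$ vanishes in $p_i^{s'}$. For a hill on $B$, this is (P3) applied to the tilts of its coordinate. For a tilt on $B$, the only profile of its coordinate outside the class of $B$ is the hill, and the choice of $X$ keeps $i$ out of the block of that hill. So the inner product in (c) is nonnegative.

If $i$ is a rising step, then $g_i^s\ge0$. The hills contribute at most $\mu_h(B)/n$ in total to $\ip{g_i^s}{p_i^s}$. If $h=0$ there are no tilts, and \eqref{seed} gives (c). If $h\ge1$, at most $r(r-1)$ tilts rise at $i$, and each contributes at most $n'\zeta^2=\mu_h(B)/n$. Thus
\[
\ip{g_i^s}{p_i^s}\le r^2\mu_h(B)/n .
\]
The tilt belonging to $B'$ does rise at $i$. Since $i\in B'\cap J_h$, its coordinate equals $\rho$ in $p_i^{s'}$, by (P2). Hence $\ip{g_i^s}{p_i^{s'}}\ge\zeta\rho\ge r^2\mu_h(B)/n$ by \eqref{rho}, which proves (c).
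\end{proof}

The next lemma compares such prescribed points with actual relaxed projections.

\begin{lemma}\label{track}
Let $D_1,\dots,D_n$ be closed convex subsets of $\prod_\chi[0,\rho_\chi]$, and let $\alpha_l\in(0,1]$ and $\eta\ge0$. Let $p_0=0$ and $p_l\in D_l$. Suppose that $p_l-p_{l-1}=g_l+f_l$, where $\ip{g_l}{z-p_l}\ge-\eta$ for all $z\in D_l$. Put $F_\chi=|p_n(\chi)|+\sum_l|f_l(\chi)|$. Then the energy at $0$ of the string $(1,\dots,n)$, with $V_l=P_{D_l}$, is at most an absolute constant times
\[
n\eta+\sum_l\frac{\|g_l\|^2}{\alpha_l}+\sum_\chi F_\chi(F_\chi+\rho_\chi).
\]
\end{lemma}

\begin{proof}
Let $w_0=0,w_1,\dots,w_n$ be the points computed along the string. Put $v_1=f_1$ and $v_l=(1-\alpha_{l-1})v_{l-1}+f_l$. Telescoping gives
\begin{equation}\label{lag}
|v_l(\chi)|\le F_\chi,\qquad\sum_l\alpha_l|v_l(\chi)|\le F_\chi .
\end{equation}
Define $\Delta_0=0$ and
\begin{gather*}
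\Delta_l=w_l-p_l+(1-\alpha_l)v_l,\\
q_l=P_{D_l}w_{l-1}-p_l,\qquad e_l=P_{D_l}w_{l-1}-w_{l-1}-v_l .
\end{gather*}
Then $\Delta_l=q_l-(1-\alpha_l)e_l$ and $\Delta_{l-1}=q_l-e_l+g_l$. Hence
\begin{align*}
\|\Delta_l\|^2-\|\Delta_{l-1}\|^2&=2\ip{q_l}{\alpha_le_l-g_l}-\alpha_l(2-\alpha_l)\|e_l\|^2+2\ip{e_l}{g_l}-\|g_l\|^2\\
&\le2\eta-2\alpha_l\ip{q_l}{v_l}-\frac{\alpha_l}2\|e_l\|^2+\frac2{\alpha_l}\|g_l\|^2 .
\end{align*}
Here we used $\ip{q_l}{g_l}\ge-\eta$ and the projection inequality $\ip{q_l}{e_l+v_l}\le0$. Since $|q_l(\chi)|\le\rho_\chi$, summation and \eqref{lag} give
\[
\|\Delta_n\|^2+\frac12\sum_l\alpha_l\|e_l\|^2\le2n\eta+2\sum_\chi\rho_\chi F_\chi+2\sum_l\frac{\|g_l\|^2}{\alpha_l}.
\]
The energy equals $\sum_l\alpha_l(2-\alpha_l)\|e_l+v_l\|^2+\|\Delta_n+p_n-(1-\alpha_n)v_n\|^2$. Each of $\sum_l\alpha_l\|v_l\|^2$, $\|p_n\|^2$ and $\|v_n\|^2$ is at most $\sum_\chi F_\chi^2$, and the claim follows.
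\end{proof}

We now apply the two lemmas to an arbitrary scheme.

\begin{lemma}\label{incons}
Consider a scheme as in \eqref{cases}, of cost at most $Km$ and with all $\alpha_i\le1$. There are sets $D_i\subseteq\mathbb R^d$, each a polytope or $\mathbb R^d$, a nonempty set $A\subseteq I$ and an index $j$ with the following properties. We have $D_i=\{0\}$ for $i\in A$, and $d(0,D_j)\ge1$. For $V_i=P_{D_i}$, the operator $T$ is $(1-b)$-Lipschitz, where
\begin{equation}\label{b}
b=1-\sum_t\omega_t\prod_{i\in I^t\cap A}(1-\alpha_i)>0,
\end{equation}
and its fixed point $\xi$ satisfies $\cE(\xi)\lesssim b/N$.
\end{lemma}

\begin{proof}
Give $D_i=\mathbb R^d$ to each label with more than $2K$ nodes, and delete it from the strings. At least $m/2$ labels remain, and each still has at most $2K$ nodes. We work with these labels only. Put
\begin{gather*}
\alpha(t)=\sum_{i\in I^t}\alpha_i,\qquad\nu_i=\alpha_i\sum_{t:\,i\in I^t}\frac{\omega_t}{\max\{1,\alpha(t)\}},\\
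\beta=\sum_i\nu_i=\sum_t\omega_t\min\{1,\alpha(t)\}.
\end{gather*}
A string is \emph{long} if $\alpha(t)>1$, and \emph{short} otherwise. The long strings have total weight at most $\beta$. We first find sets of the stated form with
\begin{equation}\label{goal}
\beta\lesssim\nu(A):=\sum_{i\in A}\nu_i,\qquad\cE(0)\lesssim\beta/N .
\end{equation}

\emph{Step 1: an easy case.} Call $i$ typical if $\nu_i\le4\beta/m$. There are at least $m/4$ typical labels. Suppose that a typical $j$ has $\alpha_j\le1/N$ or lies in no long string. Take $d=1$, $D_j=\{1\}$, and let $A$ consist of all other labels. Then $\cE(0)=2\alpha_j\sum_{t:\,j\in I^t}\omega_t\le10\beta/N$, and \eqref{goal} holds.

In the remaining case every typical label lies in a long string and has $\alpha_i\ge N^3/m$, in both cases of \eqref{cases}. Consider the forest of nodes of the long strings, in which the children of a node are its extensions by one index. For some $r$ with $1\le r\le2K$ there is a set $J^\circ$ of at least $m/(8K)$ typical labels, each with exactly $r$ nodes in this forest.

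\emph{Step 2: cells.} Link every node that is not a leaf to a child with the most descendants, as in \cite{ST}. This splits the forest into paths, and the labels on a path are distinct. The subtree size at least halves when a string changes path. So each long string consists of initial segments of at most $L=1+\log_2(Km)$ paths.

The \emph{exit weight} of a node is the total weight of the long strings for which it ends such a segment. Give each node the \emph{load} $1/\ell+(N/\beta)\cdot(\text{exit weight})$. The total load is at most $(K+L)N$.

A path is big if its load is at least $1$, and small otherwise. Cut each big path into consecutive \emph{pieces}, closing a piece as soon as its load reaches $1$. Each small path is a single piece. Every piece has at most $\ell$ nodes.

Colour the pieces with $0,1,\dots,r$, uniformly and independently. Let $J$ consist of the labels in $J^\circ$ that have one node of each colour $1,\dots,r$. Let $A$ consist of the labels all of whose nodes in the forest have colour $0$. A label shares a piece with at most $2K\ell$ labels, so the expectation of $|J|\,\nu(A)$ is at least
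\[
(|J^\circ|-2K\ell)\,\beta\,(r+1)^{-r-2K}.
\]
Since $|J|\le m$ and $\nu(A)\le\beta$, some colouring has both $m\lesssim|J|$ and $\beta\lesssim\nu(A)$. Fix it.

For each colour $s\ge1$, every piece of a big path is a cell. The small paths of colour $s$ are concatenated into further cells, each closed as soon as its load reaches $1$. There are at most $2(K+L)N+r$ cells, each with at most $2\ell$ nodes. The cells of colour $s$ induce an ordered partition of $J$. Apply Lemma \ref{build} and put
\[
D_i=\operatorname{conv}\{p_i^1,\dots,p_i^r\}\quad(i\in J_0),\qquad D_i=\{0\}\quad(i\in A),
\]
and $D_i=\mathbb R^d$ otherwise.

\emph{Step 3: the energy at $0$.} Call a visit of a long string to a piece of nonzero colour \emph{complete} if the piece lies on a big path and is traversed entirely. Call it \emph{partial} otherwise. A string makes at most $L$ partial visits. Each of them ends on a small path or before the last node of its piece. By the definition of load, the partial visits to any one cell have total weight at most $2\beta/N$.

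Apply Lemma \ref{track} to a long string, omitting the labels outside $J_0\cup A$. Use the point $p_i^s$ at a node with label $i$ and colour $s\ge1$, and the point $0$ at colour $0$. Take $g_l=g_i^s$ during complete visits and $g_l=0$ elsewhere. By Lemma \ref{build}(c) we may take $\eta=m^{-2}$.

A complete visit starts from $0$ and ends at $0$. So the $f_l$ are the increments of the sequence that equals $p_l$ during partial visits and $0$ elsewhere. By Lemma \ref{build}(a), a partial visit to a cell $Z$ contributes at most $2\rho_\chi$ to $F_\chi$, and nothing if $\chi$ vanishes on $Z$. In particular $F_\chi\le2L\rho_\chi$. Using Lemma \ref{build}(a), (b) and $\alpha_i\ge N^3/m$ on $J_0$, we obtain
\[
\sum_{t\text{ long}}\omega_t\cE_t(0)\lesssim\frac\beta m+\beta\,\frac m{N^3}\,\frac{N^2}m+\frac{L\beta}N\sum_Z\rho(Z)\lesssim\frac\beta N .
\]

For a short string put $d_i=d(0,D_i)$ and $S=\sum_{i\in I^t}\alpha_id_i^2$. By nonexpansivity $\|T_iw\|\le\|w\|+\alpha_id_i$, so all points along the string have norm at most $\sqrt S$. Hence $\cE_t(0)\le2\sum_{i\in I^t}\alpha_i(\sqrt S+d_i)^2+S\le9S$. It follows that
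\[
\sum_{t\text{ short}}\omega_t\cE_t(0)\le9\sum_{i\in J_0}\nu_i\|p_i^1\|^2\le\frac{72\beta\ell}m\sum_Z\rho(Z)\lesssim\frac\beta N .
\]
Multiplying all sets by $\sqrt r$ gives $d(0,D_j)\ge1$ and preserves \eqref{goal}.

\emph{Step 4: the fixed point.} In either case, $T_i=(1-\alpha_i)Id$ for $i\in A$, and the other $T_i$ are nonexpansive. So $T$ is $(1-b)$-Lipschitz. The inequality $1-e^{-x}\ge\frac12\min\{1,x\}$ for $x\ge0$ gives $b\ge\nu(A)/2$, and hence $\beta\lesssim b$. By Cauchy--Schwarz, $\|U_t0\|^2\le\min\{1,\alpha(t)\}\cE_t(0)$, and then $\|T0\|^2\le\beta\cE(0)$. Also $\|\xi\|\le\|T0\|/b$.

The energy is a nonnegative quadratic form in the displacements $y^{t,i}$. Apply this form to the difference of the displacements at $\xi$ and at $0$. Summing \eqref{fne} along the strings bounds the result by $2\ip\xi{T0}\le2\beta\cE(0)/b$. Therefore $\cE(\xi)\le(2+4\beta/b)\cE(0)\lesssim b/N$.
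\end{proof}

\subsection{The lower bound}
We finally turn the sets $D_i$ into thin cones. One more coordinate produces a zigzag of the kind known for steepest descent \cite{A}.

\begin{theorem}\label{lower}
For every $K\ge1$ there are $c_K$ and $m_K$ with the following property. Let $m\ge m_K$ and $\lambda\in(0,2)$, and consider any scheme of cost at most $Km$. Put $N=m^{1/3}$ if all $\alpha_i\ge1$, and $N=m^{1/4}$ otherwise. For every $\kappa$ large enough in terms of the scheme and $\lambda$, there is a $(\frac12,\kappa)$-regular problem in a Euclidean space, with $C=\{0\}$, such that the following hold with
\[
\Delta=\frac{e^{c_K\sqrt{\log m}}}{N\kappa^2}.
\]
\begin{itemize}
\item[($i$)] For some $x^0\ne0$, Algorithm \ref{alg} with $\lambda_k=\lambda$ satisfies $\|x^k\|\ge(1-\Delta)^k\|x^0\|$ for all $k$.
\item[($ii$)] For some $x\ne0$, we have $\|x+s(Tx-x)\|\ge(1-\Delta)\|x\|$ for all $s\in\mathbb R$.
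\end{itemize}
The sets $C_i$ are polyhedral cones, and $V_i=P_{C_i}$ whenever $\alpha_i\le1$.
\end{theorem}

\begin{proof}
Put $\bar\alpha_i=\min\{\alpha_i,1\}$. Apply Lemma \ref{incons} with the parameters $\bar\alpha_i$, and denote its operator and energy by $T^0$ and $\cE^0$. For $\varepsilon>0$ let
\[
D_i^\varepsilon=\{z(1,\varepsilon q):z\ge0,\ q\in D_i\}\subseteq\mathbb R^{1+d}
\]
if $D_i$ is a polytope, and $D_i^\varepsilon=\mathbb R^{1+d}$ otherwise. Let $T^\varepsilon$ and $\cE^\varepsilon$ correspond to the projections onto these cones and the parameters $\bar\alpha_i$. In the limits below, the scheme is fixed and $\varepsilon\to0$.

Let $q$ be bounded and $z=1+O(\varepsilon^2)$. For a polytope $D_i$, write the projection of $(z,\varepsilon q)$ onto $D_i^\varepsilon$ as $z'(1,\varepsilon q')$ with $q'\in D_i$. Comparison with $z(1,\varepsilon P_{D_i}q)$ gives $z'-z=O(\varepsilon)$ and $\|q'-q\|\le d(q,D_i)+O(\varepsilon)$. Hence $q'=P_{D_i}q+o(1)$. The residual is orthogonal to $(1,\varepsilon q')$, so in fact $z'-z=O(\varepsilon^2)$. It follows that
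\[
T^\varepsilon(1,\varepsilon q)=z_\varepsilon(q)\bigl(1,\varepsilon\Psi_\varepsilon(q)\bigr),\qquad\cE^\varepsilon(1,\varepsilon q)=\varepsilon^2(\cE^0(q)+o(1)),
\]
where $z_\varepsilon\to1$, the maps $\Psi_\varepsilon$ are continuous, and $\Psi_\varepsilon\to T^0$. All these limits are uniform on bounded sets.

Since $T^0$ is a strict contraction, any given closed ball around $\xi$ is mapped into itself by $\Psi_\varepsilon$ for small $\varepsilon$. Brouwer's theorem gives fixed points $\xi_\varepsilon\to\xi$. The unit vector $v$ in the direction of $(1,\varepsilon\xi_\varepsilon)$ thus satisfies $T^\varepsilon v=(1-a)v$ for some $a$. By the equality case of \eqref{basic},
\begin{equation}\label{a}
2a=\cE^\varepsilon(v)=\varepsilon^2(\cE^0(\xi)+o(1)).
\end{equation}

Let $C_i=D_i^\varepsilon\times\{0\}$ for $i\in A$, and $C_i=D_i^\varepsilon\times\mathbb R$ otherwise. Put
\[
V_i=Id+(\bar\alpha_i/\alpha_i)(P_{C_i}-Id).
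\]
This is a cutter with $\|V_ix-x\|\ge\frac12d(x,C_i)$, and $T_i=Id+\bar\alpha_i(P_{C_i}-Id)$.

For $i\in A$, the cone $D_i^\varepsilon$ is a ray. It makes an angle of at least $\theta=\arctan\varepsilon$ with every nonzero vector of $D_j^\varepsilon$. So each $x'\in\mathbb R^{1+d}$ has distance at least $\|x'\|\sin(\theta/2)$ from one of these two cones. Hence $C=\{0\}$, and the problem is $(\frac12,\kappa)$-regular with $\kappa^2=1+\sin^{-2}(\theta/2)$. Every large $\kappa$ arises in this way, and $\kappa\varepsilon\to2$.

We have $a>0$, since zero energy would put $(v,0)$ in $C$. By \eqref{a} and Lemma \ref{incons}, $4a/b\le\Delta$ for a suitable $c_K$ and all small $\varepsilon$.

For $x=(zv,w)$ with $z>0$, \eqref{b} gives $Tx=((1-a)zv,(1-b)w)$. The energy of $x$ computed with the $\bar\alpha_i$ is $2az^2+2bw^2$. Using the $\alpha_i$ instead multiplies each of its terms by a number in $[\eta,1]$, where $\eta>0$ depends only on the scheme. Therefore
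\[
\sigma_{max}(x)=\frac{a'z^2+b'w^2}{a^2z^2+b^2w^2},\qquad\text{where } a'\ge\eta a,\quad b'\le b .
\]
This is a continuous function of $|w|/z$, and it takes every value in $(1/b,\eta/a)$. Since $\lambda<2$ and $a\to0$, for small $\varepsilon$ we can choose $x^0$ with $\lambda\sigma_{max}(x^0)=2/(a+b)$. One iteration then multiplies $z$ by $(b-a)/(b+a)$ and $w$ by the negative of this number. The ratio $|w|/z$ is unchanged, so the same happens in every iteration. This proves ($i$).

For ($ii$), take $x=(v,\sqrt{a/b})$. Then $\ip x{x-Tx}=2a$ and $\|Tx-x\|^2\ge ab$. So $\|x+s(Tx-x)\|^2\ge\|x\|^2-4a/b\ge(1-\Delta)\|x\|^2$ for all $s$.
\end{proof}

\begin{remark}
The problem in Theorem \ref{lower} depends on the scheme, and the scheme is the same in all iterations. Adaptive methods are not covered. For example, projection onto the most remote set has a rate independent of $m$, see \cite{GPR}. For varying $\lambda_k$ or other step size functions, ($ii$) limits the reduction that can be guaranteed in each iteration, but we claim no bound for entire orbits.
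\end{remark}

\subsection{Constraints}
The projected version in \cite{NM} applies $P_\Omega$ after each iteration, where $\Omega$ is closed and convex and meets $C$. Suppose that $x^0\in\Omega$, and replace the second inequality of Definition \ref{regular} by $d(x,C\cap\Omega)\le\kappa\max_id(x,C_i)$ for $x\in\Omega$. Then \eqref{fejer} remains valid for $z\in C\cap\Omega$, and \eqref{u4} gives Theorem \ref{upper} with $C\cap\Omega$ in place of $C$. Theorem \ref{lower} applies with $\Omega=H$, so the optimal exponents are the same.

\section{Applications}\label{apl}
Theorem \ref{upper} applies to both families of methods considered in \cite[Section 4]{NM}. We do not claim that the lower bound persists within these narrower families.

\subsection{Block iterative methods}
Split a consistent linear system into $m$ nonzero blocks $A_ix=b^i$, and let $M_i$ be symmetric positive definite. Put $G_i=A_i^TM_iA_i$ and
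\[
V_ix=x+\|G_i\|^{-1}A_i^TM_i(b^i-A_ix).
\]
These operators are cutters. We may take for $\delta$ the minimum over $i$ of the smallest positive eigenvalue of $G_i/\|G_i\|$, and a finite $\kappa$ exists by Hoffman's bound \cite{Ho}. The grid scheme with $\alpha=m^{-1/4}$ and $\lambda_k=1$ then halves the error in $O(m^{1/4}\kappa^2/\delta^2)$ iterations, each consisting of two passes through the blocks.

\subsection{Subgradient projection}
The proof of Theorem \ref{upper} uses regularity only at points computed by the algorithm. For any $z\in C$, these lie in the ball with centre $z$ and radius $\|x^0-z\|$. For convex inequalities on $\mathbb R^n$ with a common Slater point, the subgradient projections satisfy Definition \ref{regular} on every ball, see \cite[Theorem 2.14 and Example 3.5]{CRZ}. The same estimate therefore holds, with $\delta$ and $\kappa$ taken on that ball.

\section{Conclusion}
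We considered Algorithm \ref{alg} with a constant outer relaxation parameter and a fixed scheme of cost at most $Km$, where $K\ge2$. On $(\frac12,\kappa)$-regular problems with large $\kappa$, the best worst-case number of iterations needed to halve the error is $m^{1/4+o(1)}\kappa^2$. Without under-relaxation it is $m^{1/3+o(1)}\kappa^2$. Two passes through the operators attain both exponents, and no bounded number of further passes improves them. We do not know whether the factor $e^{c_K\sqrt{\log m}}$ can be replaced by a constant.

\begin{thebibliography}{99}
\bibitem{A} H. Akaike, On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method, \emph{Ann. Inst. Statist. Math.} 11 (1959), 1--16.
\bibitem{BKRZ} C. Bargetz, V. I. Kolobov, S. Reich and R. Zalas, Linear convergence rates for extrapolated fixed point algorithms, \emph{Optimization} 68 (2019), 163--195; arXiv:1805.03932.
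\bibitem{BRZ} C. Bargetz, S. Reich and R. Zalas, Convergence properties of dynamic string averaging projection methods in the presence of perturbations, arXiv:1703.07803.
\bibitem{C} A. Cegielski, \emph{Iterative Methods for Fixed Point Problems in Hilbert Spaces}, Lecture Notes in Math. 2057, Springer, 2012.
\bibitem{CC} A. Cegielski and Y. Censor, Extrapolation and local acceleration of an iterative process for common fixed point problems, \emph{J. Math. Anal. Appl.} 394 (2012), 809--818.
\bibitem{CRZ} A. Cegielski, S. Reich and R. Zalas, Regular sequences of quasi-nonexpansive operators and their applications, arXiv:1710.00534.
\bibitem{CEH} Y. Censor, T. Elfving and G. T. Herman, Averaging strings of sequential iterations for convex feasibility problems, \emph{Stud. Comput. Math.} 8 (2001), 101--113.
\bibitem{F} Z. F\"uredi, On finite set-systems whose every intersection is a kernel of a star, \emph{Discrete Math.} 47 (1983), 129--132.
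\bibitem{GPR} L. G. Gubin, B. T. Polyak and E. V. Raik, The method of projections for finding the common point of convex sets, \emph{USSR Comput. Math. Math. Phys.} 7 (1967), no.~6, 1--24.
\bibitem{Ho} A. J. Hoffman, On approximate solutions of systems of linear inequalities, \emph{J. Res. Nat. Bur. Standards} 49 (1952), 263--265.
\bibitem{KP} E. Kopeck\'a and A. Paszkiewicz, Strange products of projections, arXiv:1508.05029.
\bibitem{NM} T. Nikazad and M. Mirzapour, Generalized relaxation of string averaging operators based on strictly relaxed cutter operators, arXiv:1706.06675.
\bibitem{OZ} P. Oswald and W. Zhou, Convergence analysis for Kaczmarz-type methods in a Hilbert space framework, \emph{Linear Algebra Appl.} 478 (2015), 131--161.
\bibitem{ST} D. D. Sleator and R. E. Tarjan, A data structure for dynamic trees, \emph{J. Comput. System Sci.} 26 (1983), 362--391.
\bibitem{YD} R. Yu and J. Diakonikolas, Tight convergence bounds for the classical Kaczmarz method, arXiv:2609.32034.
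\end{thebibliography}
\end{document}
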